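Claude

*Autonomous unpublished manuscript*

Research Note

# Point-valued robust Bayes classifiers

## Abstract

An incomplete training set determines the probabilities of a naive Bayes model only up to intervals, and robust classifiers propagate these intervals for each new case. This paper asks whether one ordinary naive Bayes classifier can instead be accurate under every completion of the data. With $q$ classes, the price of this restriction is a factor of order $\log q$ in the tolerable rate of missing entries. An unrestricted classifier achieves vanishing error when every two classes differ, on many attributes, by somewhat more than the missing rate. We show that a single naive Bayes classifier, found by convex programming, does so when they differ by somewhat more than $2\ln q$ times the missing rate. For large $q$, every naive Bayes classifier can fail at $\frac13\ln q$ times the missing rate. The proofs connect the question with the localization of electrical flows. The classifier may need probabilities outside the intervals: with three classes, it can succeed where all imputations and both scores of the Robust Bayes Classifier fail.

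*Keywords:* Bayes classifier; Missing data; Minimax classification; Electrical flows

## 1. Introduction

A naive Bayes classifier (NBC) gives each class a score that is additive over the attributes, and selects the highest score. When training entries are missing for unknown reasons, each completion of the database yields a different NBC. The Robust Bayes Classifier (RBC) of Ramoni and Sebastiani [15] retains all of them. It computes an interval for the posterior probability of each class and ranks the intervals by one of two scores. Later work has refined the test of whether a given case receives the same class from all plausible models [2,4,6]. Minimax testing offers a different guarantee, namely a small probability of error whichever model is correct. For two classes, Huber's clipped likelihood ratio test [12] is minimax, and it is additive like an NBC. For more classes, the least favorable distributions behind this test need not exist [9, Section VI], and a standard remedy is to combine tests designed separately for each pair of classes [10]. Such combinations are more expressive than a single family of additive scores [5]. Linear programming decides whether given finite sets can be separated by such scores [1], but we know of no earlier bound on the amount of missing data that additive scores can withstand.

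This paper determines that amount up to a constant factor. Our first result is a training method that turns the probability intervals into one point-valued NBC. Its error bound has the same form as that of the pairwise tests, with the missing rates multiplied by $O(\log q)$, whatever the number of attributes. The proof rests on the localization of electrical flows, discovered for undirected graphs by Schild, Rao and Srivastava [16] and sharpened to the optimal logarithmic bound by Gurel-Gurevich, Nachmias and Sachdeva [11]. We need a directed version, which we prove by adapting the heat kernel and entropy method of [11]. Our second result is that no training method avoids the logarithm. We close with a database on three classes in which the new classifier is accurate, while the RBC and all imputation methods are not.

## 2. Naive Bayes classifiers and incomplete data

Consider $q\ge2$ classes $c_1,\dots,c_q$ and $m$ discrete attributes, where $A_i$ takes values $a_{ik}$. The training set always reports the class, but attribute values may be missing. Let $n(a_{ik},c_j)$ be the observed frequencies, $n_i(?,c_j)$ the number of missing entries of $A_i$ in class $c_j$, and $\alpha_{ijk}>0$ the prior counts. Put

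$$N_{ij}=\sum_k[\alpha_{ijk}+n(a_{ik},c_j)]+n_i(?,c_j),\qquad l_{j,ik}=\frac{\alpha_{ijk}+n(a_{ik},c_j)}{N_{ij}},\qquad \varepsilon_{ij}=\frac{n_i(?,c_j)}{N_{ij}}.$$

The tight interval of [15] for $p(a_{ik}\mid c_j)$ is $[l_{j,ik},\,l_{j,ik}+\varepsilon_{ij}]$. We call $\varepsilon_i=\max_j\varepsilon_{ij}$ the *missing rate* of $A_i$. The estimates for class $c_j$ from all completions have convex hull

$$P_j=\Big\{p:\ p_{ik}\ge l_{j,ik}\ \text{ and }\ \textstyle\sum_k p_{ik}=1\ \text{ for all } i,k\Big\}.$$

For binary attributes, every table of intervals with rational ends in $(0,1)$ comes from a database with equally frequent classes. Indeed, let $\alpha_{ijk}=1$ and let $N$ be a large common denominator. The interval $[l,u]$ for the value 1 is produced by $Nl-1$ ones, $N(1-u)-1$ zeros and $N(u-l)$ missing entries. We therefore describe databases by their intervals.

We encode a new, fully observed case as the vector $X$ of indicators of the events $A_i=a_{ik}$. Under $\Pr_p$, the attributes are independent and $X$ has mean $p$.

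**Definition 1** (*Risk*). The risk of a classifier $F$ on class $c_j$ is $\rho_j=\max_{p\in P_j}\Pr_p[F(X)\ne c_j]$. Its risk is $\rho=\max_j\rho_j$.

The error probability is affine in the distribution of each attribute. Hence the maximum is attained at a vertex of $P_j$, which is the estimate from an actual completion. Different classes are completed independently, so one completion attains all the $\rho_j$ together.

By an NBC we mean the classifier defined by any positive class probabilities and conditional probabilities, with ties broken in a fixed order. It maximizes an affine score

$$S_j(X)=b_j+\langle w_j,X\rangle.$$

Conversely, every family of affine scores defines an NBC. With $Z_{ij}=\sum_k\exp(w_{j,ik})$, take conditional probabilities $\exp(w_{j,ik})/Z_{ij}$ and class probabilities proportional to $\exp(b_j)\prod_iZ_{ij}$.

**Definition 2** (*Separation*). For $K\ge0$, the separation of the database at level $K$ is

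$$D(K)=\min_{j\ne h}\ \sum_{i,k}\big(|l_{j,ik}-l_{h,ik}|-K\varepsilon_i\big)_+^2,\qquad\text{where } x_+=\max(x,0).$$

Thus $D(K)$ counts only differences that exceed $K$ times the missing rate. Different pairs of classes may be separated by different attributes, and the intervals of any number of other attributes may overlap.

Let $\|\cdot\|$ be the Euclidean norm. Since $(\max_kv_{ik}-\min_kv_{ik})^2\le2\sum_kv_{ik}^2$, Hoeffding's lemma gives

$$\mathrm E_p\exp\langle v,X-p\rangle\le\exp(\|v\|^2/4). \tag{1}$$

The next result is standard and serves as our benchmark.

**Theorem 1.** *Some classifier has $\rho\le(q-1)\exp(-D(1)/4)$. If the attributes are binary, $\varepsilon_{ij}=\varepsilon_i$ for all $j$, and all intervals lie in $[\beta,1-\beta]$, then every classifier has $\rho\ge\frac14\exp(-D(1)/\beta)$.*

**Proof.** Any two sets $P_j,P_h$ are at distance at least $\sqrt{D(1)}$. If this is positive, compare $c_j$ with $c_h$ by the hyperplane bisecting a closest pair of points. By Eq. (1), the comparison errs with probability at most $\exp(-D(1)/4)$ under either class. Return a class that wins all its comparisons, if there is one.

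Under the further hypotheses, some $p\in P_j$ and $p'\in P_h$, with $j\neq h$, have $\|p-p'\|^2=D(1)$. The Kullback–Leibler divergence of $\Pr_p$ from $\Pr_{p'}$ is at most $\sum_{i,k}(p_{ik}-p'_{ik})^2/p'_{ik}\le D(1)/\beta$. Every test between two distributions at divergence $d$ errs under one of them with probability at least $\frac14\exp(-d)$ [17, Theorem 2.2]. □

The relevant level for unrestricted classifiers is therefore $K=1$. We seek the relevant level for NBCs.

## 3. Robust training

### 3.1. A convex program

For each ordered pair $j\ne h$, define the penalized margin

$$\Gamma_{jh}=\min_{p\in P_j}\,[S_j(p)-S_h(p)]-\tfrac14\|w_j-w_h\|^2.$$

**Definition 3** (*Point-valued robust classifier*). The point-valued robust classifier is an NBC whose parameters $(w,b)$ maximize $\min_{j\ne h}\Gamma_{jh}$. We denote the maximum by $\tau$.

The maximum exists. We may fix $w_1=0$ and $b_1=0$, and the objective vanishes at the origin. Wherever it is nonnegative, the inequality $\Gamma_{jh}+\Gamma_{hj}\ge0$ gives $\|w_j-w_h\|\le2\sqrt{2m}$, and then the $b_j$ are bounded too. The objective is concave, and it is explicit because

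$$\min_{p\in P_j}\langle v,p\rangle=\langle v,l_j\rangle+\sum_i\varepsilon_{ij}\min_kv_{ik}.$$

It can therefore be maximized to any prescribed accuracy in polynomial time.

By Eq. (1), $\mathrm E_p\exp(S_h(X)-S_j(X))\le\exp(-\Gamma_{jh})$ for all $p\in P_j$. Markov's inequality and a sum over $h$ give

$$\rho\le(q-1)\exp(-\tau). \tag{2}$$

It remains to show that $\tau$ is large. The $q(q-1)$ margins share only $q$ weight vectors, so an attribute that helps one comparison can harm the others. We control this interference with an inequality on directed graphs.

### 3.2. Balanced functions

An *arc* $e=(e^-,e^+)$ is an ordered pair of distinct classes. For a function $g$ on the classes, write $\nabla g(e)=g(e^+)-g(e^-)$.

**Definition 4** (*Balance*). Let $\mu$ be a probability distribution on arcs. A function $y$ on arcs is *balanced* if $\sum_e\mu_e\,y(e)\nabla g(e)=0$ for every $g$. The distribution $\mu$ is a *circulation* if the constant function 1 is balanced.

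Equivalently, at every class, the sum of $\mu_ey(e)$ over incoming arcs equals the sum over outgoing arcs. Each connected component of the support of a circulation is strongly connected.

**Lemma 1.** *Let $\mu$ be a circulation with connected support on at most $q$ classes. There is a matrix $T$, indexed by the arcs of the support, such that:*

*(i) if $e\mapsto x(e^-)+z(e)$ is balanced, then $\nabla x=Tz$;*

*(ii) $\sum_e\mu_e(Tz)(e)^2\le4\sum_e\mu_ez(e)^2$ for every $z$;*

*(iii) $\sum_e\mu_e\sum_f|T_{ef}|\le4\ln q$.*

**Proof.** We work on the classes met by the support. Let $\pi_j=\sum_{e^-=j}\mu_e=\sum_{e^+=j}\mu_e$ and $\langle x,g\rangle_\pi=\sum_j\pi_jx(j)g(j)$. Define

$$Lg(j)=\frac1{\pi_j}\sum_{e^-=j}\mu_e\nabla g(e),\qquad L^*g(j)=-\frac1{\pi_j}\sum_{e^+=j}\mu_e\nabla g(e).$$

These operators are adjoint, and they generate irreducible Markov chains with stationary distribution $\pi$. Put $Q_t=\exp(tL)$. Let $\delta_j=\mathbf 1_j/\pi_j$ and $d_e=\delta_{e^+}-\delta_{e^-}$, so that $\nabla g(e)=\langle g,d_e\rangle_\pi$. Since $d_e$ has mean zero, the integral $g_e=\int_0^\infty Q_td_e\,dt$ converges and $Lg_e=-d_e$. Set

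$$T_{ef}=\mu_f\nabla g_e(f).$$

The balance condition in (i) reads

$$\langle x,Lg\rangle_\pi=-\sum_f\mu_fz(f)\nabla g(f)\quad\text{for all } g. \tag{3}$$

Taking $g=g_e$ proves (i).

For (ii), note that Eq. (3) says $L^*x=-\sum_f\mu_fz(f)d_f$. The right side has mean zero, so a solution $x$ exists for every $z$. Since $\sum_e\mu_e\nabla(x^2)(e)=0$, we have $\langle x,Lx\rangle_\pi=-\frac12\sum_e\mu_e\nabla x(e)^2$. Taking $g=x$ in Eq. (3) thus gives

$$\tfrac12\sum_e\mu_e\nabla x(e)^2=\sum_e\mu_ez(e)\nabla x(e),$$

and (ii) follows from (i) and the Cauchy–Schwarz inequality.

For (iii), split the time in two equal parts:

$$T_{ef}=2\mu_f\int_0^\infty\langle Q_td_e,Q_t^*d_f\rangle_\pi\,dt=2\mu_f\int_0^\infty\sum_u\pi_u\,\nabla(Q_t^*\delta_u)(e)\,\nabla(Q_t\delta_u)(f)\,dt.$$

The second equality uses $(Q_td_e)(u)=\langle Q_t^*\delta_u,d_e\rangle_\pi$ and the corresponding identity for $Q_t^*d_f$. Writing $V(\phi)=\sum_e\mu_e|\nabla\phi(e)|$, we obtain

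$$\sum_{e,f}\mu_e|T_{ef}|\le\sum_u\pi_u\int_0^\infty\big[V(Q_t^*\delta_u)^2+V(Q_t\delta_u)^2\big]\,dt. \tag{4}$$

Fix $u$ and let $\phi_t=Q_t^*\delta_u$. This is a probability density with respect to $\pi$, and it is positive for $t>0$. Its relative entropy $\mathcal H(t)=\langle\phi_t,\ln\phi_t\rangle_\pi$ is nonnegative, starts at $\ln(1/\pi_u)$, and satisfies

$$-\mathcal H'(t)=-\langle\phi_t,L\ln\phi_t\rangle_\pi=\sum_e\mu_e\phi_t(e^-)\ln\frac{\phi_t(e^-)}{\phi_t(e^+)}.$$

Both $\mu_e\phi_t(e^-)$ and $\mu_e\phi_t(e^+)$ are probability distributions on the arcs. The last sum is their Kullback–Leibler divergence, and $V(\phi_t)$ is their $\ell_1$ distance. Pinsker's inequality gives $-\mathcal H'(t)\ge\frac12V(\phi_t)^2$, so

$$\int_0^\infty V(Q_t^*\delta_u)^2\,dt\le2\ln(1/\pi_u).$$

Reversing all arcs gives the same bound for $Q_t\delta_u$. The right side of Eq. (4) is therefore at most $4\sum_u\pi_u\ln(1/\pi_u)\le4\ln q$. □

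### 3.3. The risk bound

**Theorem 2.** *For every database and every $K>2\ln q$, the point-valued robust classifier satisfies*

$$\rho\le(q-1)\exp\Big[-\Big(1-\frac{2\ln q}{K}\Big)\frac{D(K)}4\Big].$$

*In particular, $\rho\le(q-1)\exp(-D(3\ln q)/12)$.*

**Proof.** Take optimal parameters and put $v_e=w_{e^-}-w_{e^+}$. At a maximum of the minimum of finitely many concave functions, zero is a convex combination of supergradients of those attaining the minimum. Let $\mu$ be the coefficients of this combination, so that $\Gamma_e=\tau$ on the support of $\mu$.

A supergradient of $\Gamma_e$ has components $(y_e,1)$ in the variables $(w_{e^-},b_{e^-})$ and $(-y_e,-1)$ in the variables $(w_{e^+},b_{e^+})$. Here

$$y_e=p_e+\eta_e,\qquad\eta_e=-v_e/2,$$

and $p_e$ minimizes $\langle v_e,\cdot\rangle$ over $P_{e^-}$. The combination vanishes exactly when $\mu$ is a circulation and every coordinate of $y$ is balanced. Both properties survive if we restrict $\mu$ to one component of its support and normalize it, so we may assume the support is connected. Now

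$$\tau=\sum_e\mu_e\Gamma_e=\sum_e\mu_e\big[b_{e^-}-b_{e^+}+\langle v_e,y_e\rangle+\tfrac14\|v_e\|^2\big]=\sum_e\mu_e\|\eta_e\|^2, \tag{5}$$

where the terms in $b$ and $y$ cancel by balance.

Fix a coordinate $(i,k)$ and set $x(j)=l_{j,ik}+\varepsilon_i/2$. Since $p_e\in P_{e^-}$, we can write $p_{e,ik}=x(e^-)+\xi(e)$ with $|\xi(e)|\le\varepsilon_i/2$. Let $\eta_{ik}$ be the function $e\mapsto\eta_{e,ik}$. Lemma 1(i) gives $\nabla x=T\xi+T\eta_{ik}$, and hence

$$|l_{e^+,ik}-l_{e^-,ik}|\le K_e\varepsilon_i+|(T\eta_{ik})(e)|,\qquad K_e=\tfrac12\sum_f|T_{ef}|.$$

The number $K_e$ does not depend on the coordinate. So every arc with $K_e\le K$ satisfies

$$\sum_{i,k}(T\eta_{ik})(e)^2\ge D(K).$$

By Lemma 1(iii) and Markov's inequality, these arcs have mass at least $1-2\ln q/K$. Lemma 1(ii) and Eq. (5) yield

$$\Big(1-\frac{2\ln q}K\Big)D(K)\le\sum_{i,k}\sum_e\mu_e(T\eta_{ik})(e)^2\le4\tau.$$

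The theorem follows from Eq. (2). □

Theorems 1 and 2 can be compared directly when the attributes are binary and $\varepsilon_{ij}=\varepsilon_i$. Widen every interval about its midpoint by the factor $3\ln q$, and suppose the results lie in $[\beta,1-\beta]$. Let $\rho^*$ be the least risk of any classifier for the widened intervals. Then our NBC has risk at most $(q-1)(4\rho^*)^{\beta/12}$ for the original ones.

## 4. Limits of robust classification

This section constructs well separated databases on which every NBC fails. All attributes are binary and all intervals lie in $[\frac14,\frac34]$.

### 4.1. An obstruction

**Lemma 2.** *Let $H$ be an undirected graph on some of the classes, with at least one edge. Suppose that points $p_{jh}\in P_j$, one for each ordered pair of neighbors, satisfy*

$$\sum_{h\sim j}(p_{jh}-p_{hj})=0\quad\text{for every vertex } j. \tag{6}$$

*Then every NBC has $\rho_j\ge1/12$ for some vertex $j$ of $H$.*

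**Proof.** A small change of the $b_j$ removes all ties without changing the classifier. Summing over ordered pairs of neighbors,

$$\sum_{(j,h)}[S_j(p_{jh})-S_h(p_{jh})]=\sum_j\Big\langle w_j,\sum_{h\sim j}(p_{jh}-p_{hj})\Big\rangle=0.$$

So, for some pair, $Z=S_h(X)-S_j(X)$ has nonnegative mean under $p_{jh}$. The classifier does not return $c_j$ when $Z\ge0$.

Let $Y=Z-\mathrm EZ$ have variance $\sigma^2$. If $\sigma=0$, we are done. Otherwise, note that a Bernoulli variable with mean $\theta\in[\frac14,\frac34]$ has fourth cumulant $\theta(1-\theta)(1-6\theta(1-\theta))<0$. By independence, $\mathrm EY^4\le3\sigma^4$. Hölder's inequality $\sigma^2\le(\mathrm E|Y|)^{2/3}(\mathrm EY^4)^{1/3}$ then gives $\mathrm E|Y|\ge\sigma/\sqrt3$. Finally, $\frac12\mathrm E|Y|=\mathrm EY_+\le\sigma\sqrt{\Pr[Y>0]}$, so $\Pr[Y>0]\ge1/12$. □

**Definition 5** (*Tame function*). A function $x$ on the classes is *tame* on $H$ if there is a flow $\xi(j,h)=-\xi(h,j)$ on the edges of $H$, with $|\xi|\le1$, such that

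$$\sum_{h\sim j}[x(j)-x(h)]=\sum_{h\sim j}\xi(j,h)\quad\text{for every vertex } j \text{ of } H.$$

Suppose that, for every two classes $u,v$, we have a rational function $x_{uv}$ with $x_{uv}(u)-x_{uv}(v)\ge\Delta$ and $|x_{uv}|\le B$, where $B$ is rational. Put $\varepsilon=1/(4B+2)$. For each of these functions $x$, create $n$ attributes whose interval for the value 1 in class $c_j$ has midpoint $\frac12+\varepsilon x(j)$ and width $\varepsilon$. All intervals lie in $[\frac14,\frac34]$, and

$$D(K)\ge2n\varepsilon^2(\Delta-K)_+^2. \tag{7}$$

If $x$ is tame on $H$, give its attributes the probability $\frac12+\varepsilon x(j)-\frac\varepsilon2\xi(j,h)$ in $p_{jh}$. These probabilities lie in the intervals of class $c_j$ and satisfy Eq. (6). Lemma 2 therefore applies to every graph on which all the $x_{uv}$ are tame.

### 4.2. The logarithm is necessary

**Theorem 3.** *There is a constant $c>0$ with the following property. For all sufficiently large $q$ and all $n$, there is a database with $q$ classes and all $\varepsilon_{ij}$ equal, such that $D(\frac13\ln q)\ge cn$ and every NBC has $\rho\ge1/12$.*

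**Proof.** Choose a prime $r$ between $q^{1/3}/2$ and $q^{1/3}$. Let $H$ be the Cayley graph of $SL_2(\mathbb F_r)$ with generators

$$\begin{pmatrix}1&\pm2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm2&1\end{pmatrix}.$$

It is connected and 4-regular, and it has $\nu\le q$ vertices, which we identify with classes. It is edge-transitive, because exchanging the two coordinates induces a group automorphism that exchanges the two kinds of generators. We use two published facts. First, its girth $\gamma$ is at least $2\log_{1+\sqrt2}(r/2)-1$ [14], so $\gamma/2\ge0.37\ln q$ for large $q$. Second, its Laplacian $\Lambda x(j)=\sum_{h\sim j}[x(j)-x(h)]$ has smallest nonzero eigenvalue at least an absolute constant $\lambda>0$ [3].

Fix distinct vertices $u,v$. Solve $\Lambda\psi=\mathbf 1_u-\mathbf 1_v$, so that $I(j,h)=\psi(j)-\psi(h)$ is the unit electrical current from $u$ to $v$. Put $\xi=\operatorname{sign}I$ and $z(j)=\sum_{h\sim j}\xi(j,h)$. The entries of $z$ sum to zero, so $\Lambda x=z$ has a unique solution with mean zero. This solution is rational and tame, and

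$$x(u)-x(v)=\langle\Lambda\psi,x\rangle=\langle\psi,z\rangle=\sum_{\text{edges}}|I|. \tag{8}$$

We claim that this sum is at least $\gamma/2$. By Foster's theorem, the effective resistances of the $2\nu$ edges sum to $\nu-1$ (see [13]). By edge-transitivity, each is less than $1/2$. By symmetry of $\Lambda$, the current $I(j,h)$ equals the potential difference between $u$ and $v$ under a unit current from $j$ to $h$. The maximum principle bounds this difference by the effective resistance between $j$ and $h$. Hence $|I|<1/2$ on every edge.

The current is acyclic, so it is a convex combination of simple paths from $u$ to $v$ that follow its direction, and the sum in Eq. (8) is their mean length. The claim is clear if no path is shorter than $\gamma/2$. Otherwise, one path has length $s<\gamma/2$ and weight $a<1/2$. Every other path has length at least $\gamma-s$, since the union of the two contains a cycle. The mean length is then at least $as+(1-a)(\gamma-s)\ge\gamma/2$, as claimed.

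To bound $x$, write $x=\int_0^\infty\exp(-t\Lambda)z\,dt$. Each entry of the integrand is at most $4\min(1,\sqrt q\exp(-\lambda t))$ in absolute value. Thus $|x|\le(2\ln q+4)/\lambda$, and by the claim $\gamma=O(\ln q)$ as well.

Let $x_{uv}$ be this function, extended by zero outside $H$. For a pair containing a class $u$ outside $H$, use $(\gamma/2)\mathbf 1_u$, which vanishes on $H$ and is therefore tame. The construction of Section 4.1 now applies with $\Delta=0.37\ln q$ and $B=O(\ln q)$. Eq. (7) and Lemma 2 complete the proof. □

By Theorem 1, the pairwise tests have vanishing risk on these databases as $n$ grows.

Let $K^*(q)$ be the infimum of the levels $K$ such that, along every sequence of $q$-class databases with $D(K)\to\infty$, the least risk of an NBC tends to zero. For large $q$, Theorems 2 and 3 give

$$\tfrac13\ln q\ \le\ K^*(q)\ \le\ 2\ln q.$$

The corresponding level for unrestricted classifiers is 1.

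### 4.3. How many classes fail?

Theorem 3 guarantees only one class with a large error. With slightly less separation, the failure extends to half of the classes.

**Theorem 4.** *There is a constant $c>0$ with the following property. For all sufficiently large $q$ and all $n$, there is a database with $q$ equally frequent classes and all $\varepsilon_{ij}$ equal, such that $D\big(\frac{\ln q}{7\ln\ln q}\big)\ge cn$ and every NBC has $\rho_j\ge1/12$ for at least half of the classes. Every NBC thus has accuracy at most $23/24$ under some completion.*

**Proof.** Let $R=\lfloor\ln q/(3\ln\ln q)\rfloor$. Following Erdős [8], join each pair of classes independently with probability $100R/q$. For large $q$, a set of $\lceil q/2\rceil$ vertices spans at least $12Rq$ edges in expectation. By Chernoff's bound, all such sets span at least $6Rq$ edges, except with probability at most $2^q\exp(-3Rq/2)$. The expected number of cycles shorter than $2R$ is at most $(100R)^{2R}\le q^{2/3}$. So, for some outcome, deleting at most $q$ edges leaves a graph $G$ of girth at least $2R$ in which every set of $\lceil q/2\rceil$ vertices induces average degree at least $4R$. By Mader's theorem [7, Theorem 1.4.3], each such set contains an $R$-edge-connected subgraph.

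Fix distinct classes $u,v$. If their distance is less than $R$, obtain $G'$ by deleting one edge $f$ of a shortest path between them. Otherwise let $G'=G$. By the girth bound, their distance in $G'$ is at least $R$. Define

$$x_{uv}(j)=\tfrac12\big(R-\operatorname{dist}_{G'}(u,j)\big)_+.$$

This function equals $R/2$ at $u$ and zero at $v$. It changes by at most $R/2$ across $f$, and by at most $1/2$ across any other edge.

It is tame on every $R$-edge-connected subgraph $H$ of $G$. To see this, start with the flow $x_{uv}(j)-x_{uv}(h)$. If $H$ contains $f$, remove the flow on $f$ and send it in equal shares along $R$ edge-disjoint paths of $H$ between the ends of $f$. Each edge then carries at most 1.

Apply the construction of Section 4.1 with $\Delta=B=R/2$. Eq. (7) gives the stated separation. By Lemma 2, every set of $\lceil q/2\rceil$ classes contains one with $\rho_j\ge1/12$. □

### 4.4. Which missing rate?

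Definition 2 uses the largest missing rate over all classes, even when only $c_j$ and $c_h$ are being compared. It cannot be replaced by $\max(\varepsilon_{ij},\varepsilon_{ih})$, at any level $K$.

Take three classes. Let an attribute have probability $5/12$ in $c_1$, probability $7/12$ in $c_2$, and interval $[\frac14,\frac34]$ in $c_3$. The choices $p_{31}=1/4$ and $p_{32}=3/4$ satisfy Eq. (6) on the triangle. Include $n$ copies of this attribute and of its two cyclic rotations. Every two classes are then distinguished by $n$ attributes that are fully observed in both. Yet, by Lemma 2, every NBC has risk at least $1/12$.

## 5. Evaluation

This section compares the point-valued robust classifier with imputation and with the RBC. The comparison is analytic and uses one family of databases.

### 5.1. Materials and methods

Fix a rational $\varepsilon\in(0,\frac13)$ and put $\theta=(1-\varepsilon)/2$. There are three classes, each with probability $1/3$, and two groups of binary attributes with the following probabilities of the value 1.

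| Attributes | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| $n$ strong | $1/4$ | $1/2$ | $3/4$ |
| $M$ weak | $\theta$ | $[\theta,1-\theta]$ | $1-\theta$ |

Call an NBC *internal* if its class probabilities are $1/3$ and its conditional probabilities lie in these intervals. Every imputation produces an internal NBC, and so does ignoring the missing entries.

The RBC [15] computes the tight posterior interval $[\underline p_j,\overline p_j]$ of each class. Its *strong dominance score* returns $c_j$ if $\underline p_j>\overline p_h$ for all $h\neq j$, and abstains if there is no such class. Its *complete-admissible score* is $s_j=(1-\kappa)\underline p_j+\kappa\overline p_j$, where

$$\kappa=\frac{1-\sum_h\underline p_h}{\sum_h(\overline p_h-\underline p_h)}$$

makes the scores sum to one. The formula printed in [15] interchanges $\kappa$ and $1-\kappa$. The proof below covers both versions.

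### 5.2. Results and discussion

**Theorem 5.** *On these databases, the point-valued robust classifier has $\rho\le2\exp(-n/32)$ for every $M$. For fixed $n$ and $\varepsilon$, as $M\to\infty$:*

*(i) the least risk of an internal NBC tends to 1;*

*(ii) with probability tending to 1, a case from $c_1$ is left unclassified by strong dominance and misclassified by the complete-admissible score.*

**Proof.** The strong attributes give $D(K)\ge n/8$ for every $K$. Letting $K\to\infty$ in Theorem 2 proves the first statement.

(i) An internal NBC uses probabilities $\theta_i\in[\theta,1-\theta]$ for the weak attributes in $c_2$. Suppose at least half of them are $1/2$ or more. Take the completion in which $c_2$ has probability $\theta$ on every weak attribute, and draw a case from $c_2$. The weak attributes contribute $M$ independent, uniformly bounded terms to $S_1-S_2$. Their means are the divergences of Bernoulli$(\theta)$ from Bernoulli$(\theta_i)$, which sum to at least $M\varepsilon^2/4$ by Pinsker's inequality. The contribution of the strong attributes is bounded independently of $M$. By Chebyshev's inequality, $S_1>S_2$ with probability tending to 1, uniformly in the $\theta_i$. If at least half of the $\theta_i$ are $1/2$ or less, use $1-\theta$ and $c_3$ instead.

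(ii) Let $W_1$ and $W_3$ be the likelihoods of the case in $c_1$ and $c_3$, and let $\underline W_2$ and $\overline W_2$ be its least and greatest likelihoods in $c_2$. Put $U=W_1/\overline W_2$, $U'=W_3/W_1$ and $\omega=\ln((1-\theta)/\theta)$. For a case from $c_1$, the law of large numbers gives

$$\frac{\ln U}M\to-\theta\omega,\qquad\frac{\ln U'}M\to-\varepsilon\omega,\qquad\frac{\ln(\underline W_2/W_1)}M\to-(1-\theta)\omega$$

in probability. The posterior intervals of $c_1$ and $c_2$ therefore tend to $[0,1]$, and that of $c_3$ tends to $\{0\}$. Hence strong dominance abstains and $\kappa\to1/2$. When $U'\le1$, we also have

$$\underline p_1\le U,\qquad\overline p_1\le\frac1{1+U'},\qquad\overline p_2=\frac1{1+U+UU'}\ge1-2U.$$

It follows that $s_2-s_1\ge\kappa U'/2-3U$. Since $\varepsilon<\theta$, the ratio $U/U'$ tends to zero, so $s_2>s_1$ with probability tending to 1. □

These failures occur at arbitrarily small missing rates, although the fully observed attributes suffice for accurate classification. An internal NBC must preserve the difference between $c_1$ and $c_3$ on the weak attributes, and that difference misleads it about $c_2$. The convex program is free to discount those attributes.

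## 6. Conclusions

One ordinary NBC can be accurate under all completions of an incomplete database. In the worst case, it tolerates missing rates smaller by a factor $\Theta(\log q)$ than an unrestricted classifier does. The intervals are needed only during training, and a new case costs no more to classify than with a standard NBC.

The result also has a purely geometric form, because the bound on $\tau$ uses only that the sets $P_j$ are compact, convex and contained in translates of one box. In any dimension, take $q$ axis-parallel cubes of side $\varepsilon$ whose centers are more than $2\varepsilon\ln q$ apart in the maximum norm. Then there are $q$ affine functions, each strictly the largest on its own cube. The construction in Theorem 3 shows that, for large $q$, distance $\frac13\varepsilon\ln q$ does not suffice.

Our error bounds assume that the class is always recorded and that new cases follow the naive Bayes model. We have not determined the leading constant of $K^*(q)$, or whether the factor $\ln\ln q$ can be removed from Theorem 4.
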